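# A SHORT PROOF THAT CONTROLLED PROGRAMMING GAMES ARE TOTALLY BALANCED

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubey and Shapley proved that a totally balanced game results when players may withhold the right-hand sides of a suitable convex program. They require that every coalition have an optimum, that uncontrolled right-hand sides be zero, and that the equations be linear. Each inequality constraint, and the negative of the objective, must be a convex homogeneous function plus convex functions, vanishing at the origin, of variables that single players can shut down. We give a shorter proof under the same hypotheses. When the players' time is counted as an input, the program has constant returns to scale. Its attainable outcomes then form a convex cone, from which all the balancedness inequalities are read off at once. The same cone handles committees with veto players, provided that resources are nonnegative and each equation with a nonzero right-hand side has a single controller. An example shows that this last proviso cannot simply be dropped.

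## 1. Introduction

In a *controlled programming problem* (CPP), the right-hand sides of a mathematical program are resources supplied by players. A coalition is worth the optimal value it can reach when all other players withdraw their resources. The main theorem of Dubey and Shapley [6, Theorem 1] says that, under the conditions (I)–(VI) recalled in Sec. 4, this game is totally balanced, so that it and all its subgames have nonempty cores.

Their conditions admit two kinds of function, homogeneous ones and separable ones. Our proof turns the second kind into the first. We let each player work for a variable length of time, and multiply the terms that belong to that player by the time worked. Plans can then be scaled and added freely, and the theorem follows. The only calculation is the defining inequality of convexity, applied to two points.

Secs. 2 and 3 fix the terminology, and Sec. 4 contains the whole proof. Sec. 5 compares it with the original, which is the only earlier proof of the full theorem known to us. Sec. 6 applies it to committees. Citations of [6] refer to the discussion-paper version.

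The ingredients are classical. The passage from a convex function $h(x)$ to $t\,h(x/t)$ is the standard homogenization, or perspective, of convex analysis [12, Sec. 5]. In economics it is McKenzie's device of obtaining constant returns by adding an entrepreneurial factor [10]. Part-time players, and the connection between cores and superadditive homogeneous functions, are found in Aubin [2]; see also Shapley and Shubik [14] and Anily and Haviv [1]. Our contribution is to apply these ideas to the CPP, whose hypotheses turn out to fit them directly.

Among neighboring results, Kalai and Zemel [8] give the players control of variables instead of constraints. Owen [11] obtains core allocations from linear programming duality, and Martínez-Antón and Puerto [9] obtain them from conic duality. Conditions (I)–(VI) allow a duality gap (Remark 3), so that route does not directly give the present theorem. Du et al. [5] characterize the core for a different class of nonlinear programs, whose objectives are individually subadditive.

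## 2. Notation

For a finite set $M$, we write $\mathbb R^M_+$ for the nonnegative vectors indexed by $M$. If $A\subset M$, then $x^A$ is the restriction of $x$ to the coordinates in $A$, and $1_A$ is the indicator vector of $A$. Inclusions need not be strict.

A function $h$ on $\mathbb R^M_+$ is *homogeneous* if $h(\lambda x)=\lambda h(x)$ for all $\lambda\ge0$. A convex homogeneous function is subadditive, since $h(x+\bar x)=2h(\tfrac12x+\tfrac12\bar x)\le h(x)+h(\bar x)$. A *convex cone* is a set closed under addition and under multiplication by nonnegative numbers.

## 3. Totally Balanced Games

A *game* on a finite set $P$ of players is a function $v:2^P\to\mathbb R$ with $v(\emptyset)=0$. It is *totally balanced* if, for every nonempty $R\subset P$ and all weights $w_S\ge0$ ($S\subset R$),

$$\sum_S w_S1_S=1_R\quad\Longrightarrow\quad\sum_S w_Sv(S)\le v(R).\tag{3.1}$$

By the theorem of Bondareva and Shapley [3, 13], this is equivalent to every subgame having a nonempty core. We shall not need that equivalence.

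For $R=\emptyset$, (3.1) says that $w\,v(\emptyset)\le v(\emptyset)$ for all $w\ge0$. Taking $w=0$ and $w=2$ gives $v(\emptyset)=0$. So any real function on $2^P$ that satisfies (3.1) for all $R\subset P$, the empty set included, is a totally balanced game.

## 4. The Programming Game

Let $N$ index the variables and $C=C_1\cup C_2$ the constraints. We are given real functions $f$ and $g_j$ on $\mathbb R^N_+$, numbers $a_j$, and a control map $\delta:C\to P\cup\{0\}$, where the value $0$ marks an uncontrolled constraint. For $S\subset P$, put $a_j(S)=a_j$ if $\delta(j)\in S\cup\{0\}$, and $a_j(S)=0$ otherwise. Let $\Theta(S)$ be the set of $x\in\mathbb R^N_+$ with

$$g_j(x)\le a_j(S)\quad(j\in C_1),\qquad g_j(x)=a_j(S)\quad(j\in C_2),$$

and define

$$v(S)=\max\{f(x):x\in\Theta(S)\}.$$

Let $A_i\subset N$ be the set of variables that player $i$ can shut down. That is, $k\in A_i$ if $x_k=0$ for every $x\in\mathbb R^N_+$ that satisfies the constraints $j\in\delta^{-1}(i)$ with right-hand sides zero. These sets may overlap and need not cover $N$. By their definition,

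$$x^{A_i}=0\quad\text{whenever } x\in\Theta(S)\text{ and } i\notin S.\tag{4.1}$$

Call a function $h$ *admissible* if it can be written

$$h(x)=h^0(x)+\sum_{i\in P}h^i(x^{A_i}),\tag{4.2}$$

where $h^0$ is convex and homogeneous, and each $h^i$ is convex on $\mathbb R^{A_i}_+$ with $h^i(0)=0$. In the terms of [6], $h$ is the sum of a (CH) function and a (CS$\mathcal A$) function. The conditions of [6] are these:

- **(I)** Every $a_j$ is nonnegative.
- **(II)** $a_j=0$ whenever $\delta(j)=0$.
- **(III)** For every $S\subset P$, the maximum defining $v(S)$ exists.
- **(IV)** $g_j$ is admissible for $j\in C_1$.
- **(V)** $g_j$ is linear, with no constant term, for $j\in C_2$.
- **(VI)** $-f$ is admissible.

**Theorem 1** (Dubey and Shapley). *Under conditions (I)–(VI), $v$ is a totally balanced game.*

Fix decompositions (4.2) of $f$ and of the $g_j$, $j\in C_1$, the parts of $f$ being concave. Suppose that player $i$ works for a time $t_i\ge0$, running the variables in $A_i$ at the rates $y^i$. Let $\Gamma$ be the set of triples $(t,b,\alpha)\in\mathbb R^P_+\times\mathbb R^C\times\mathbb R$ for which the system

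$$
\begin{aligned}
x^{A_i}&=t_i\,y^i &&(i\in P),\\
f^0(x)+\sum_{i\in P}t_i\,f^i(y^i)&\ge\alpha,\\
g_j^0(x)+\sum_{i\in P}t_i\,g_j^i(y^i)&\le b_j &&(j\in C_1),\\
g_j(x)&=b_j &&(j\in C_2)
\end{aligned}
\tag{4.3}
$$

has a solution with $x\in\mathbb R^N_+$ and $y^i\in\mathbb R^{A_i}_+$. In words, the times $t$ and the resources $b$ suffice to earn $\alpha$.

**Lemma 1.** *Under conditions (III)–(VI),*

(a) *$\Gamma$ is a convex cone;*

(b) *$(1_S,a(S),\alpha)\in\Gamma$ if and only if $\alpha\le v(S)$.*

*Proof.* (a) To multiply a triple by $\lambda\ge0$, multiply $x$ by $\lambda$ and keep the rates. To add two triples, with solutions $(x,y)$ and $(\bar x,\bar y)$, take $x+\bar x$ and average the rates over time. That is, choose $z^i$ on the segment from $y^i$ to $\bar y^i$ with $(t_i+\bar t_i)z^i=t_iy^i+\bar t_i\bar y^i$. For $h=-f$ and for $h=g_j$, $j\in C_1$, we have

$$h^0(x+\bar x)\le h^0(x)+h^0(\bar x),\qquad (t_i+\bar t_i)\,h^i(z^i)\le t_i\,h^i(y^i)+\bar t_i\,h^i(\bar y^i).$$

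So $(x+\bar x,z)$ satisfies the inequalities of (4.3) for the sum of the triples. It satisfies the equations by (V) and the choice of $z$.

(b) For $t=1_S$, the first line of (4.3) says that $y^i=x^{A_i}$ for $i\in S$ and that $x^{A_i}=0$ for $i\notin S$. In both cases $t_ih^i(y^i)=h^i(x^{A_i})$. The remaining lines, with $b=a(S)$, therefore say just that $f(x)\ge\alpha$ and $x\in\Theta(S)$. Conversely, by (4.1), any such $x$ solves (4.3) with $y^i=x^{A_i}$ for all $i$. ∎

*Proof of Theorem 1.* Let $R\subset P$, possibly empty, and let $\sum_Sw_S1_S=1_R$ with $w_S\ge0$. By (II), $a(S)$ is a linear function of $1_S$. By Lemma 1, $\Gamma$ contains

$$\sum_Sw_S\bigl(1_S,\ a(S),\ v(S)\bigr)=\Bigl(1_R,\ a(R),\ \sum_Sw_Sv(S)\Bigr).$$

Part (b) now gives $\sum_Sw_Sv(S)\le v(R)$, which is (3.1). ∎

## 5. Discussion

**Remark 1. Comparison with the original proof.**

The argument in [6, Sec. 4] has four stages.

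1. An unboundedness argument shows that $v(\emptyset)=0$.
2. A Jensen-type inequality is proved for a whole balanced collection. This takes one calculation for the homogeneous functions and another for the separable ones, in which the collection is split according to each player's membership.
3. The collection is split again for each constraint, to show that a weighted sum of optimal solutions is feasible.
4. Each subgame is represented by a new CPP, to which the preceding stages are applied.

Here the first and fourth stages disappear, since one cone serves every $R$. The second and third are replaced by Lemma 1, which mentions no balanced collections. The balancing weights are used in a single vector identity.

The two proofs do lead to the same point: if the additions in $\Gamma$ are carried out, the resulting $x$ is the weighted sum of optimal solutions used in [6]. The simplification lies in the reason why that point works.

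**Remark 2. The passage to subgames.**

The fourth stage is more delicate than it looks. In [6] the constraints of absent players are made uncontrolled, and conditions (I)–(VI) are said to persist. Consider, however, maximizing $x_1+2x_2-x_2^2$ subject to $x_1\le1$ and $x_2\le1$, with $\delta(j)=j$. Once player 2 is removed, no remaining player can shut down $x_2$. Condition (VI) would then require $2x_2-x_2^2$ to be homogeneous. This can be mended by deleting the absent players' variables as well. In our proof the issue does not arise, because the sets $A_i$ never change.

**Remark 3. What is not needed.**

Condition (I) was not used in Sec. 4. Nor did we use continuity, closedness of $\Gamma$, or a constraint qualification. The hypotheses in fact permit a duality gap. The problem of maximizing $\sqrt{x_1x_2}$ subject to the uncontrolled constraint $x_2\le0$ satisfies (I)–(VI) and has value $0$. Yet $\sqrt{x_1x_2}-\mu x_2$ is unbounded above on $\mathbb R^2_+$ for every multiplier $\mu$.

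## 6. Committee Controls

Following [6, Sec. 6], replace $\delta$ by a family $\mathcal W_j$ of minimal winning coalitions for each constraint $j$. Now $a_j(S)=a_j$ if $S$ contains a member of $\mathcal W_j$, and $a_j(S)=0$ otherwise. A player who belongs to every member of $\mathcal W_j$ has a *veto* on $j$. Define $A_i$ by means of the constraints on which $i$ has a veto, and read (III)–(VI) accordingly. In place of (II) we impose two conditions.

- **(II′)** If $a_j\ne0$, some player has a veto on $j$.
- **(II″)** If $a_j\neq0$ and $j\in C_2$, then $\mathcal W_j=\{\{i\}\}$ for some player $i$.

**Theorem 2.** *Under conditions (I), (II′), (II″) and (III)–(VI), the committee-controlled function $v$ is a totally balanced game.*

*Proof.* Property (4.1) still holds, and hence so does Lemma 1. Take weights as in (3.1) and put $b=\sum_Sw_Sa(S)$. Then $(1_R,b,\sum_Sw_Sv(S))\in\Gamma$.

For $j\in C_2$, condition (II″) gives $b_j=a_j(R)$. For $j\in C_1$ we claim that $b_j\le a_j(R)$. If $a_j(R)=0$, then $a_j(S)=0$ for all $S\subset R$, and so $b_j=0$. Otherwise $a_j(R)=a_j>0$, and $R$ contains a player with a veto on $j$. Only coalitions containing that player contribute to $b_j$, and their weights total $1$, so $b_j\le a_j$.

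Raising $b_j$ for $j\in C_1$ preserves the solvability of (4.3). We may therefore replace $b$ by $a(R)$, and Lemma 1(b) gives (3.1). ∎

Condition (II″) is absent from Theorem 2 of the discussion paper [6], but some such restriction is necessary. Let the problem be to maximize $-x$ subject to $x=1$, and let the constraint require the consent of both players in $P=\{1,2\}$. All the other conditions hold, but $v(\{1\})=v(\{2\})=0$ and $v(P)=-1$, so the game is not balanced.

For linear production with general coalitional resources, and with committee control, see Granot [7] and Curiel, Derks and Tijs [4].
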